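# Effective Resistance and the Worst-Case Error of tanh Dynamic Average Consensus with ℓ₁-Bounded Reference Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case steady-state error of the two edge-based dynamic average consensus (DAC) algorithms of Gudeta, Karimoddini and Davoodi. There are $N$ agents on a fixed connected undirected graph, each link applies the coupling $\rho\tanh(c\,\cdot)$, and the references satisfy $\|\dot z\|_1\le\psi$. For $\rho\ge2\psi$, we prove that the worst-case error of the first algorithm lies between $\psi R/(4\rho c)$ and an absolute constant times

$$\frac{\psi}{\rho c}\,R\Big(\sqrt{\ell}+\frac{\psi}{\rho}\,\ell\Big),\qquad \ell=\ln\frac{8N}{\lceil R\rceil},$$

where $R$ is the largest effective resistance. For every integer $D$ with $8\log_2N\le D\le N$, we construct a tree of degree at most three and diameter at most $D$ that attains this bound, with $D$ in place of $R$, up to an absolute constant. The tree does so even if the feedforward gain of the second algorithm is tuned separately on every link. Both results extend to linear coupling, where only the $\sqrt\ell$ term remains.

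## I. Introduction

Consensus protocols let a network compute a global quantity through exchanges between neighbors. They underlie methods for sensor fusion, formation control and distributed optimization [1]. In the DAC problem, the quantity is the average of time-varying reference signals, one per agent [2]. We ask how the tracking error depends on the network when only a bound on the total rate of these signals is known.

Linear DAC algorithms go back to [3]. Their standard guarantee is an error of at most $\sup_t\|\dot z\|_2/(\beta\lambda_2)$, where $\beta$ is the gain and $\lambda_2$ is the algebraic connectivity [2], [4, Cor. 4.1]. Discontinuous algorithms track exactly [5]–[7], but switching causes chattering. Gudeta, Karimoddini and Davoodi [8] therefore use the smooth coupling $\rho\tanh(c\,\cdot)$. For their algorithm I and $\|\dot z\|_1\le\psi<\rho$, they state the ultimate bound

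$$\frac{\sqrt{N\lambda_N}}{\lambda_2}\,\delta,\qquad \delta=\frac1{2c}\ln\frac{\rho+\psi}{\rho-\psi},\tag{1}$$

where $\lambda_N$ is the largest eigenvalue of the Laplacian $\mathcal L$. Their algorithm II adds a feedforward term with gain $\alpha$, and its exactness condition is $\alpha I=\mathcal L^+$. Even when restricted to zero-sum vectors, this condition holds only on the complete graph. It leaves open what feedforward achieves elsewhere.

Effective resistance is known to govern quadratic and stochastic performance measures of linear consensus [9], [10], and it enters recent work on dynamic averaging [11]. Adversarial inputs have been studied in load balancing, where local rules are proved stable [12], [13]. To our knowledge, neither line of work gives a resistance bound on the peak error under arbitrary time-varying inputs and saturating links.

In this paper, we prove such a bound for algorithm I on every connected undirected graph and for every $\rho>\psi$ (Theorem 1). We then construct trees on which neither algorithm can do better (Theorem 2). The bounds match up to an absolute constant when $\rho\ge2\psi$ and the allowed diameter is at least $8\log_2N$. The lower bound concerns these algorithms and their linear limit, rather than all distributed protocols.

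Compared to (1), for $\rho\ge2\psi$ our bound replaces $\sqrt{N\lambda_N}$ by $O(\log N)$ and replaces $1/\lambda_2$ by $R\le2/\lambda_2$. On a square grid, the guarantee improves from $O(N^{3/2}\delta)$ to $O(\delta\log^2N)$. The upper bound uses a Moreau envelope [14] with an extra variable that absorbs the saturated links. The lower bound excites geometrically separated time scales in succession. That idea is familiar from the failure of maximal regularity in the supremum norm (Baillon's theorem; see [15]), and here it is realized on an unweighted tree with nonlinear links.

## II. Mathematical preliminaries and problem formulation

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes. Its incidence matrix $\mathcal B$ has one column per edge, and $\mathcal L=\mathcal B\mathcal B^{\mathrm T}$. Put $M=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. We write $\mathbf e_i$ for a coordinate vector, $\mathbf 1_S$ for the indicator of a node set, and $y_+$ for the positive part of $y$. We also write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$.

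The effective resistance between $i$ and $j$ is $R_{ij}=(\mathbf e_i-\mathbf e_j)^{\mathrm T}\mathcal L^+(\mathbf e_i-\mathbf e_j)$, and $R=\max_{i,j}R_{ij}$.

**Lemma 1** [16, Ch. 2]. *For $i\ne j$, the solution $J$ of $\mathcal BJ=\mathbf e_i-\mathbf e_j$ with least Euclidean norm, called the unit current, satisfies $\|J\|_2^2=R_{ij}$ and $\|J\|_\infty\le1$. Moreover, $R$ is at most the diameter, with equality on trees.*

Agent $i$ has a reference $z_i(t)\in\mathbb R$ and an estimate $\gamma_i(t)$ of the average $\bar z(t)$. A reference vector is *admissible* if it is Lipschitz and $\|\dot z\|_1\le\psi$ almost everywhere. For $c>0$, $\rho>\psi>0$ and a constant matrix $A=\operatorname{diag}(\alpha_e)$ indexed by the edges, consider

$$\dot\xi=-\rho\tanh(c\,\mathcal B^{\mathrm T}\gamma),\qquad \gamma=\mathcal B\xi+(I-\mathcal BA\mathcal B^{\mathrm T})z.\tag{2}$$

The choices $A=0$ and $A=\alpha I$ give the vector forms of algorithms I and II of [8].

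**Problem 1.** Determine how the worst-case ultimate error

$$\operatorname{Err}(\mathcal G,A)=\sup_{\xi(0),\ z\text{ admissible}}\ \limsup_{t\to\infty}\|\gamma(t)-\bar z(t)\mathbf 1\|_\infty$$

depends on the graph and the gains, and how far the choice of $A$ can reduce it.

We normalize as follows. Let $g=\rho/\psi>1$, $x=\rho c\gamma/\psi$ and $v=\dot z/\psi$, and use $\rho ct$ as the new time. Define

$$\varphi(s)=g\tanh(s/g),\qquad E(x)=\sum_{\text{edges }ij}\int_0^{x_i-x_j}\varphi(s)\,ds.$$

Then (2) becomes

$$\dot x=-\nabla E(x)+v-\mathcal BA\mathcal B^{\mathrm T}v,\qquad\|v\|_1\le1.\tag{3}$$

The error, in units of $\psi/(\rho c)$, is $u=Mx$. In these units $\delta$ becomes $\hat\delta=\varphi^{-1}(1)\ge1$.

The function $\varphi$ is odd and increasing. On $[0,\infty)$ it is concave and satisfies

$$\tanh s\le\varphi(s)\le\min(s,g).\tag{4}$$

We also allow $g=\infty$, meaning $\varphi(s)=s$. This is the linear algorithm $\dot\xi=-\beta\mathcal B^{\mathrm T}\gamma$. All statements and proofs below cover it, with $\rho c=\beta$, $\delta=\psi/\beta$ and $\psi/\rho=\psi/(\rho-\psi)=0$.

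For every node set $S$, the internal edges cancel and leave

$$\mathbf 1_S^{\mathrm T}\nabla E(y)=\sum_{\text{edges }ij:\ i\in S,\ j\notin S}\varphi(y_i-y_j).\tag{5}$$

If $S$ is a superlevel set of $y$, every term is positive. Since $\nabla E(y)$ has zero sum, it follows that

$$|\varphi(y_i-y_j)|\le\tfrac12\|\nabla E(y)\|_1\quad\text{on every edge }ij.\tag{6}$$

We need two further standard facts. The first is a comparison principle of the kind studied in [17].

**Lemma 2.** *Let $x,w$ be locally Lipschitz, with $\dot x=-\nabla E(x)+f$ and $\dot w\le-\nabla E(w)+\hat f$ componentwise almost everywhere. Then*

$$\|(w(t)-x(t))_+\|_1\le\|(w(0)-x(0))_+\|_1+\int_0^t\|\hat f-f\|_1.$$

*Proof.* Almost everywhere, the derivative of the left side is $\mathbf 1_S^{\mathrm T}(\dot w-\dot x)$, where $S=\{i:w_i>x_i\}$. For $i\in S$ and $j\notin S$ we have $w_i-w_j>x_i-x_j$. By (5), the gradient terms therefore contribute a nonpositive amount. ∎

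**Lemma 3.** *If $v$ is constant and $u$ is bounded, every limit point $u^*$ of $u(t)$ as $t\to\infty$ satisfies $\nabla E(u^*)=Mv-\mathcal BA\mathcal B^{\mathrm T}v$.*

*Proof.* Call the right side $f$. Then $u$ follows the gradient flow of $E(u)-f^{\mathrm T}u$, and LaSalle's theorem applies. ∎

## III. Worst-case error of robust DAC

Throughout this section, $\ell(r)=\ln(8N/\lceil r\rceil)$.

### A. Error bounds for algorithm I

We first bound the largest error in terms of the mean of the $k$ largest errors. Similar estimates on sums of loads are used in load balancing [12], [13]. Let $U_k(t)$ be the sum of the $k$ largest entries of $u(t)$, so that $U_0=U_N=0$.

**Lemma 4.** *Let $A=0$ and $1\le k\le N$. If $U_k(t)\le k\Gamma$ for all large $t$, then $\limsup_{t\to\infty} U_1\le\Gamma+\hat\delta(k-1)/2$.*

*Proof.* Fix $\eta>\hat\delta$, and put

$$C_j=j\Gamma+\tfrac12\eta j(k-j),\qquad Z=\max_{|S|\le k}\big(\mathbf 1_S^{\mathrm T}u-C_{|S|}\big)\ge0.$$

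Almost everywhere, $\dot Z=\mathbf 1_S^{\mathrm T}\dot u$ for any maximizing set $S$.

Suppose that $t$ is large and $Z>0$. Then $j=|S|$ satisfies $0<j<k$, and $S$ carries the $j$ largest entries. By maximality, the gap between the $j$th and $(j+1)$st largest entries is

$$2U_j-U_{j-1}-U_{j+1}\ge2C_j-C_{j-1}-C_{j+1}=\eta.$$

At least one edge leaves $S$, and $\mathbf 1_S^{\mathrm T}Mv\le1$. Thus (5) gives $\dot Z\le1-\varphi(\eta)<0$. Hence $Z$ reaches zero and stays there, after which $U_1\le C_1$. Let $\eta\downarrow\hat\delta$. ∎

**Theorem 1.** *Let $\mathcal G$ be connected and undirected, let $\rho>\psi$, and let $R\le r\le N$. Then*

$$\frac{\psi R}{4\rho c}\ \le\ \operatorname{Err}(\mathcal G,0)\ \le\ \delta\,r\Big(1+2\sqrt{\ell(r)}+\frac{\psi}{\rho-\psi}\,\ell(r)\Big).\tag{7}$$

*In addition, $\operatorname{Err}(\mathcal G,0)\le\delta(N-1)/2$.*

*Proof.* Fix a solution and let $V=\limsup_{t\to\infty}\|u\|_\infty$. The vector $-u$ is the error for the input $-v$, so upper estimates for $u$ also apply to $-u$. Lemma 4 with $k=N$ and $\Gamma=0$ gives $V\le\hat\delta(N-1)/2$. This proves the last claim and shows that $V$ is finite.

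For the upper bound in (7), assume $V>0$. Write $\ell=\ell(r)$ and set

$$\mu=\tfrac12\min(\sqrt\ell,\ g-1).$$

*Step 1: a Lyapunov function.* For $u\perp\mathbf 1$ and $\tau>0$, define

$$W(u,\tau)=\min_{y,h\perp\mathbf 1}\Big\{E(y)+\mu\operatorname{osc}(h)+\frac{\|u-y-h\|_2^2}{2\tau}\Big\}.\tag{8}$$

Taking $y=h=0$ gives $W\le\|u\|_2^2/(2\tau)$. Both $E$ and $\operatorname{osc}$ are coercive on $\mathbf 1^\perp$. Thus minimizers exist and are locally bounded in $(u,\tau)$, and $W$ is locally Lipschitz.

Take a minimizer and put $q=u-y-h$ and $p=q/\tau$. The optimality conditions are

$$p=\nabla E(y),\qquad p=\mu(\pi^+-\pi^-),\tag{9}$$

where $\pi^+$ and $\pi^-$ are probability vectors supported on the nodes at which $h$ is largest and smallest, respectively.

These conditions have two consequences. First, $\|p\|_1\le2\mu$, so (6) keeps $y$ away from saturation:

$$|\varphi(y_i-y_j)|\le\mu\quad\text{on every edge}.\tag{10}$$

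Second, if $h$ is largest at $i$, then $u_i-u_j\ge(u-h)_i-(u-h)_j$ for every $j$. Hence $\nabla E(u)_i\ge\nabla E(u-h)_i$. The reverse inequality holds where $h$ is smallest. Since $u-h=y+q$, (9) gives

$$p^{\mathrm T}\nabla E(u)\ge p^{\mathrm T}\nabla E(y+q).\tag{11}$$

*Step 2: its derivative.* Let $\tau$ decrease with $\dot\tau=-2$, and consider a time at which $u$ and $W(u,\tau)$ are differentiable. Freezing the minimizer in (8) gives a function of time that touches $W$ from above, so the two derivatives agree. Therefore, almost everywhere,

$$\dot W=p^{\mathrm T}\dot u+\|p\|_2^2=p^{\mathrm T}v-p^{\mathrm T}\big(\nabla E(u)-\nabla E(y)\big).$$

Since $q\perp\mathbf 1$, we have $q^{\mathrm T}v\le\|q\|_\infty\le\operatorname{osc}(q)$. Together with (11), this yields

$$\tau\dot W\le\operatorname{osc}(q)-q^{\mathrm T}\big(\nabla E(y+q)-\nabla E(y)\big).$$

Put $a=\mathcal B^{\mathrm T}y$, $b=\mathcal B^{\mathrm T}q$ and $\Delta_e=|\varphi(a_e+b_e)-\varphi(a_e)|$. Let $J$ be the unit current from a maximum of $q$ to a minimum of $q$, with $J=0$ if $q=0$. Then $\operatorname{osc}(q)=J^{\mathrm T}b$, so

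$$\tau\dot W\le\sum_e|b_e|\big(|J_e|-\Delta_e\big).\tag{12}$$

Only edges with $\Delta_e<|J_e|\le1$ can contribute positively. To estimate them, let

$$\omega(s)=(\varphi^{-1})'(s)=\frac1{1-s^2/g^2}.$$

This function is even and nondecreasing on $[0,g)$. For $0\le s\le1$ we have $g-\mu-s\ge(g-s)/2$, and hence $\omega(\mu+s)\le2\omega(s)$. By (10) and the convexity of $\varphi^{-1}$ on $[0,1]$, each such edge satisfies

$$|b_e|\le\int_0^{\Delta_e}\omega(\mu+s)\,ds\le2\varphi^{-1}(\Delta_e)\le2\hat\delta\Delta_e.$$

Its term in (12) is at most $2\hat\delta\Delta_e(|J_e|-\Delta_e)\le\hat\delta J_e^2/2$. Lemma 1 now gives $\tau\dot W\le\hat\delta r/2$.

Let $0<\tau_0<\tau_1$ and $T=(\tau_1-\tau_0)/2$. Integrating over $[t-T,t]$, we obtain

$$W(u(t),\tau_0)\le\frac{\|u(t-T)\|_2^2}{2\tau_1}+\frac{\hat\delta r}{4}\ln\frac{\tau_1}{\tau_0}.\tag{13}$$

*Step 3: recovering the error.* Take a minimizer of (8) at $\tau=\tau_0$. Now let $J$ be the unit current from a maximum of $y$ to a minimum of $y$, with $J=0$ if $y=0$. Since $\mu\le g/2$, we have $\omega\le4/3$ on $[0,\mu]$. Young's inequality gives

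$$\mu\operatorname{osc}(y)\le\sum_e\mu|J_e||a_e|\le E(y)+\sum_e\int_0^{\mu|J_e|}\varphi^{-1}(s)\,ds\le E(y)+\tfrac23\mu^2r.$$

Let $k=\lceil r\rceil$. We have $u=y+h+\tau_0p$, and the positive entries of $p$ sum to at most $\mu$. Therefore

$$\frac{U_k}{k}\le\operatorname{osc}(y)+\operatorname{osc}(h)+\frac{\tau_0\mu}{k}\le\frac{W(u,\tau_0)}{\mu}+\frac23\mu r+\frac{\tau_0\mu}{k}.\tag{14}$$

Choose $\tau_0=kV/(4\mu)$ and $\tau_1=2NV/\mu$, so that $\ln(\tau_1/\tau_0)=\ell$. Since $\limsup\|u\|_2^2\le NV^2$, (13) and (14) give

$$\limsup_{t\to\infty}\frac{U_k}{k}\le\frac V2+\frac{\hat\delta r\ell}{4\mu}+\frac23\mu r.$$

Apply Lemma 4 to $u$ and to $-u$, and solve for $V$. Using $k-1<r$ and $\hat\delta\ge1$, we get

$$V\le\hat\delta r\Big(1+\frac{\ell}{2\mu}+\frac43\mu\Big)\le\hat\delta r\Big(1+2\sqrt\ell+\frac{\ell}{g-1}\Big).$$

This is the upper bound in (7).

*Step 4: the lower bound.* Choose $i,j$ with $R_{ij}=R$, and let $v=(\mathbf e_i-\mathbf e_j)/2$. Take $u^*$ from Lemma 3 and put $F=\varphi(\mathcal B^{\mathrm T}u^*)$. Then $\mathcal B(2F)=\mathbf e_i-\mathbf e_j$. By (4) and Lemma 1,

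$$\|u^*\|_\infty\ge v^{\mathrm T}u^*=F^{\mathrm T}\mathcal B^{\mathrm T}u^*\ge\|F\|_2^2\ge R/4.\qquad∎$$

Theorem 1 needs no special initialization. If agents join or leave finitely often, it applies to each nontrivial component of the final graph and to that component's average.

For ramp references, Lemma 3 and (6) bound every limiting edge disagreement by $\delta$. The error is then at most $\delta$ times the diameter. On a tree, the logarithms in (7) can therefore arise only from rates that change in time. We show next that they do arise.

### B. A matching lower bound for algorithms I and II

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all integers $N\ge2$ and $D$ with $8\log_2N\le D\le N$, there is a tree $\mathcal T$ with $N$ nodes, degree at most three and diameter at most $D$ such that*

$$\operatorname{Err}(\mathcal T,A)\ \ge\ c_0\,\frac{\psi}{\rho c}\,D\Big(\sqrt{\ell(D)}+\frac\psi\rho\,\ell(D)\Big)\tag{15}$$

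*for all $\rho>\psi$, all $c>0$ and all constant diagonal $A$.*

The tree is a comb whose teeth end in reservoirs of geometrically decreasing size. The input charges the reservoirs in turn, beginning with the largest. Each earlier reservoir keeps feeding the spine while the later ones are charged, so their flows accumulate.

*Proof.* Put $K=\lfloor\log_4(N/D)\rfloor$, $K_0=50000$ and $c_0=1/(64K_0)$. Assume $K\ge K_0$ until Step 6.

*Step 1: the tree and the input.* Let $m=\lfloor D/(4K)\rfloor$ and $H=Km$. Since $D\ge16K$, we have $D/8\le H\le D/4$. Let $n_K$ be the power of two in $[K^2H,2K^2H)$, and put $n_k=2^{K-k}n_K$.

The *spine* is a path through nodes $o_0,\dots,o_K$, with $m$ edges between consecutive ones. For $1\le k\le K$, a *tooth*, which is a path of $H$ edges, joins $o_k$ to the root of a complete binary tree $Q_k$ with $n_k$ leaves.

Let $P_j$ consist of the spine, the interior nodes of all teeth, and $Q_j,\dots,Q_K$. The spine and the tooth interiors have at most $(K+1)H\le n_K$ nodes. The trees $Q_j,\dots,Q_K$ have fewer than $4n_j-2n_K$ nodes. Hence

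$$|P_j|<4n_j,\qquad 4n_1<2^{K+2}K^2H\le4^KD\le N.$$

Arrange the remaining $N-|P_1|$ nodes in a binary tree $Q_0$ of depth at most $\log_2N$, and join its root to $o_0$. The resulting tree $\mathcal T$ has degree at most three and diameter at most $3H+2\log_2N\le D$.

The input is a pulse with $K$ stages. Stage $j$ has duration $T_j$ and constant rate $v$, where

$$T_j=\frac{Hn_j}4,\qquad v=\frac{\mathbf 1_{P_j}}{4n_j}.\tag{16}$$

Thus $\|v\|_1<1$, and $T_jv_i=H/16$ on $P_j$. Let the clock $\theta$ increase affinely from $j-1$ to $j$ during stage $j$. A prime denotes $d/d\theta=T_j\,d/dt$.

*Step 2: a comparison trajectory.* Define

$$\kappa=K/K_0\ge1,\qquad s=\max(\sqrt\kappa,\ \kappa/g)\ge1,\qquad\nu=\lceil250\min(s,g)\rceil.$$

Then $s\min(s,g)=\kappa$, and so

$$\nu s\le251\kappa\le K/160.\tag{17}$$

Let $\chi$ equal $0$ on $(-\infty,0]$ and $s$ on $[\nu,\infty)$. Set $\chi(i)=\varphi^{-1}(i\varphi(s)/\nu)$ for $i=0,\dots,\nu$, and interpolate affinely. For noninteger $\theta$, (4) and a telescoping sum give

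$$\varphi(\chi(\theta))-\varphi(\chi(\theta-1))\le\frac{2\varphi(s)}{\nu}\le\frac1{125},\qquad\sum_{i\in\mathbb Z}\chi'(\theta-i)=s.\tag{18}$$

For $1\le k\le K$, define a continuous function $\sigma_k(\theta)$ as follows. It vanishes before stage $k$ and rises affinely to $1/40$ during stage $k$. In each stage $j>k$ its slope is

$$\sigma_k'=-\frac{2^{k-j}}{160}-\frac sK\,[\,j\le k+\nu\,],\tag{19}$$

where the bracket equals one if its condition holds and zero otherwise. By (17), the total decrease is at most $1/80$. Thus $1/80\le\sigma_k\le1/40$ for $k\le\theta\le K$.

Define $w(\theta)\in\mathbb R^N$ to be zero on $Q_0\cup\{o_0\}$. Moving away from $o_0$, let $w$ increase by

- $\chi(\theta-k)$ across each spine edge between $o_{k-1}$ and $o_k$;
- $\sigma_k$ across each edge of tooth $k$;
- $\varphi^{-1}(2^{-d}\varphi(\sigma_k))$ across each edge of $Q_k$ that ends at depth $d$, for $k\ge1$.

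In particular, $w(0)=0$.

*Step 3: $w$ is a subsolution.* We show that, in the interior of stage $j$,

$$w'+T_j\nabla E(w)\le T_jv.\tag{20}$$

By construction, $\nabla E(w)$ vanishes except possibly at the nodes $o_k$ and at the leaves of $Q_1,\dots,Q_K$. It is nonpositive at $o_0$. At $o_k$ with $k\ge1$, it equals

$$\varphi(\chi(\theta-k))-\varphi(\chi(\theta-k-1))-\varphi(\sigma_k).$$

For $\theta\le k$, the first two terms vanish. For $\theta>k$, the expression is at most $1/125-\tanh(1/80)<0$, by (4) and (18). At a leaf of $Q_k$, the gradient equals $\varphi(\sigma_k)/n_k\le1/(40n_k)$, and it vanishes if $k>j$. Consequently,

$$T_j\nabla E(w)_i\le\begin{cases}H2^{k-j}/160,& i\in Q_k,\ 1\le k\le j,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{21}$$

We turn to the velocities. By (17) and (18), every spine node satisfies $w_i'\le ms=Hs/K\le H/160$. Moreover, $w_{o_k}=m\sum_{i=1}^k\chi(\theta-i)$ is constant in the stages $j>k+\nu$.

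For a node $i$ of tooth $k$ or of $Q_k$, the difference $w_i-w_{o_k}$ is a function of $\sigma_k$. By the concavity of $\varphi$, the derivative of $\varphi^{-1}(2^{-d}\varphi(\sigma))$ with respect to $\sigma$ lies in $[0,2^{-d}]$. Hence the derivative of $w_i-w_{o_k}$ with respect to $\sigma_k$ lies in $[0,H+1]$, and it is at least $H$ on $Q_k$.

There are three cases.

- If $i\in Q_k$ with $1\le k<j$, then (19) gives
$$w_i'\le\frac{Hs}K[\,j\le k+\nu\,]+H\sigma_k'=-\frac{H2^{k-j}}{160}.$$
Adding (21) gives (20), since $v_i=0$.
- If $i\in P_j$, then
$$w_i'+T_j\nabla E(w)_i\le\frac H{160}+\frac{H+1}{40}+\frac H{160}\le\frac H{16}=T_jv_i.$$
- If $i\in Q_0$, both sides of (20) vanish.

*Step 4: moderate feedforward.* Let $\alpha^*=\max_e|\alpha_e|$, and suppose that $\alpha^*\le2Hs$. Start (3) from $x(0)=0$, and put $T=\sum_jT_j$.

Exactly $j\le K$ edges leave $P_j$. Lemma 2, (16) and (20) therefore give, at time $T$,

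$$\|(w-x)_+\|_1\le\int_0^T\|\mathcal BA\mathcal B^{\mathrm T}v\|_1\,dt\le K\cdot2\alpha^*K\cdot\frac H{16}=\frac{\alpha^*K^2H}{8}.$$

Since $|Q_K|\ge K^2H$, some $i\in Q_K$ has $x_i\ge w_i-\alpha^*/8\ge w_i-Hs/4$. At that time, (17) gives

$$w_i\ge w_{o_K}\ge m(K-\nu)s\ge\tfrac{159}{160}Hs.$$

The mean of $x(T)$ is at most $T/N\le Hn_1/(2N)\le H/8$. Hence

$$u_i(T)\ge\Big(\frac{159}{160}-\frac14-\frac18\Big)Hs\ge0.6\,Hs.\tag{22}$$

To make this peak recur, use a periodic input consisting of the pulse, its negative, and a rest with $v=0$. Suppose that $\|u\|_\infty\le1$ at the start of a period, and let $\bar x$ be the mean of $x$ at that time. The same comparison, with $w+(\bar x-1)\mathbf 1$ in place of $w$, gives a peak of at least $0.6Hs-1\ge Hs/2$.

Because $u^{\mathrm T}\nabla E(u)\ge0$, the two pulses leave $u$ in a bounded set that does not depend on the length of the rest. The unforced error system is globally asymptotically stable on $\mathbf 1^\perp$, with Lyapunov function $\|u\|_2^2$. A sufficiently long fixed rest therefore restores $\|u\|_\infty\le1$. By induction over the periods,

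$$\limsup_{t\to\infty}\|u\|_\infty\ge Hs/2.\tag{23}$$

*Step 5: large feedforward.* Suppose instead that an edge $e=ij$ has $|\alpha_e|>2Hs$. Take $v=\mathbf e_i$. If $u$ is unbounded, (23) holds. Otherwise, take $u^*$ from Lemma 3, and let $S$ be the component of $\mathcal T-e$ containing $i$. By (5),

$$\varphi(u_i^*-u_j^*)=1-|S|/N-\alpha_e.$$

Thus $|u_i^*-u_j^*|\ge|\alpha_e|-1\ge Hs$ by (4), and (23) holds again.

In either case, $H\ge D/8$ and $\ell(D)\le\ln8+(K+1)\ln4\le2K$ give

$$\frac{Hs}2\ge\frac D{32}\Big(\sqrt\kappa+\frac\kappa g\Big)\ge c_0D\Big(\sqrt{\ell(D)}+\frac{\ell(D)}g\Big).$$

Multiplying by $\psi/(\rho c)$ proves (15) for $K\ge K_0$.

*Step 6: the case $K<K_0$.* Here $\sqrt{\ell(D)}+\ell(D)/g\le4K_0$, so a normalized error of $D/16$ suffices.

Let $n=\lfloor D/2\rfloor$. Take a path $1,\dots,n+1$ whose last node is the root of a binary tree with $N-n$ nodes and depth at most $\log_2N$. The degree is at most three, and the diameter is at most $n+2\log_2N\le D$.

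Take $v=\mathbf e_1$. We may assume that $u$ is bounded. The vector $\mathcal BA\mathcal B^{\mathrm T}v$ has zero sum and is supported on $\{1,2\}$. Lemma 3 and (5), with $S=\{1,\dots,i\}$, give

$$\varphi(u_i^*-u_{i+1}^*)=1-i/N\ge\tfrac12,\qquad2\le i\le n.$$

By (4), $\|u^*\|_\infty\ge(n-1)/4\ge D/16$. ∎

For algorithm I, only Step 4 is needed on the comb. The logarithmic factors are thus produced by bounded periodic references.

**Corollary 1.** *Let $\rho\ge2\psi$, and let $N\ge2$ and $D$ be integers with $8\log_2N\le D\le N$. Let $\mathcal G$ range over the connected undirected graphs with $N$ nodes and $R\le D$. Then both $\max_{\mathcal G}\operatorname{Err}(\mathcal G,0)$ and $\max_{\mathcal G}\inf_A\operatorname{Err}(\mathcal G,A)$ are*

$$\Theta\left(\frac{\psi D}{\rho c}\left(\sqrt{\ln\frac{8N}D}+\frac\psi\rho\ln\frac{8N}D\right)\right),\tag{24}$$

*with absolute constants. The same holds over the graphs of diameter at most $D$, and over the trees among them of degree at most three. For linear coupling with gain $\beta$, the order is $(\psi D/\beta)\sqrt{\ln(8N/D)}$.*

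*Proof.* For $g\ge2$ we have $\hat\delta\le\ln3$ and $1/(g-1)\le2/g$. Apply Theorem 1 with $r=D$, Theorem 2 and Lemma 1. ∎

Formula (24) also gives a design rule. With the small-signal gain $\rho c$ fixed, saturation costs only a constant factor in this worst case precisely when $\rho/\psi$ is at least of order $\sqrt{\ln(8N/D)}$.

## IV. Examples and comparison

The table compares the orders of the guarantees, in units of $\psi/(\rho c)$. The tanh columns assume a fixed ratio $\rho/\psi\ge2$. The entries follow from the standard orders of $R$, $\lambda_2$ and $\lambda_N$.

| Graph | $R$ | tanh, bound (1) | tanh, Theorem 1 | linear, $1/\lambda_2$ | linear, Theorem 1 |
|---|---|---|---|---|---|
| Path | $N$ | $N^{5/2}$ | $N$ | $N^2$ | $N$ |
| Square grid | $\log N$ | $N^{3/2}$ | $\log^2N$ | $N$ | $\log^{3/2}N$ |
| Cubic grid | $1$ | $N^{7/6}$ | $\log N$ | $N^{2/3}$ | $\log^{1/2}N$ |
| Complete binary tree | $\log N$ | $N^{3/2}$ | $\log^2N$ | $N$ | $\log^{3/2}N$ |
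| Bounded-degree expander | $1$ | $N^{1/2}$ | $\log N$ | $1$ | $\log^{1/2}N$ |

By (7), the column $R$ is a lower bound on the order of the true error. The last row shows that the logarithms need not occur on every graph. The spectral bound also covers the larger signal class $\|\dot z\|_2\le\psi$.

On the nine-agent grid simulated in [8], $\lambda_2=1$ and $\lambda_N=6$. There (1) gives $\sqrt{54}\,\delta\approx7.3\,\delta$, while Theorem 1 gives $4\delta$.

## V. Conclusion

For references with $\|\dot z\|_1\le\psi\le\rho/2$, the largest effective resistance determines the worst-case error of algorithm I to within a factor $O(\log N)$ on every connected undirected graph. Over graphs of diameter at most $D$, with $8\log_2N\le D\le N$, the exact order is (24), and no choice of constant edge feedforward gains improves it. The constant $c_0$ is very small and has not been optimized, so the lower bound is a statement about orders of growth. The sharp dependence on the margin as $\rho\downarrow\psi$, and the exact order for resistances below $8\log_2N$, are not determined here.
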